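# Age and Value of Information Optimization When Update Classes Follow a Markov Scene

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples reach a non-preemptive, bufferless server as a Poisson process. The class of a sample fixes its processing time distribution and the value of the resulting update as a function of age. For independent classes with exponentially decaying values, Arafa and Yates showed that one age threshold per class minimizes a weighted difference of average age and average value among stationary waiting policies. We let the classes be driven by a *scene*: an irreducible continuous-time Markov chain on $R$ states, whose state at each sampling time is revealed on delivery. Independent classes are the case $R=1$. We find a policy that is optimal among all causal admission policies. If values decay exponentially and the generator has real eigenvalues, as it does for every reversible scene, this policy has at most $3R-2$ thresholds per class. When age and value both have positive weight, this bound is best possible for every $R$. With complex eigenvalues, three states can force arbitrarily many thresholds. As $R$ grows, policies that wait and then admit the next arrival can lose an unbounded factor in average age.

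## I. Introduction

Suppose a camera sends frames to a processor, which turns some of them into updates for a monitor. A crowded frame takes longer to analyze than an empty one, and its update is worth more. Arafa and Yates [1] model this by giving each sample a class, which determines its processing time distribution and its value. They weigh the age of information (AoI) [2] against the value of information (VoI) [3]. Their optimal stationary policy blocks arrivals until the age reaches a class-dependent threshold and then admits the next sample.

That theorem assumes that classes are independent from sample to sample. In the applications that motivate it, they usually are not. A crosswalk that is crowded now will probably be crowded a second later, and the objects in an augmented reality view come and go gradually. The waiting time then affects which class is sampled next. After a valuable update, the server may want an early arrival, because the scene is still valuable. If no arrival comes early, it may prefer to keep the update it has. This raises the question

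> *when classes persist in time, how often must an optimal server switch between admitting and blocking as the current update ages?*

We answer it for classes modulated by an $R$-state Markov chain whose sampled state is revealed on delivery. As in [1], arrivals are Poisson and there is no queueing or preemption. We first solve the problem over all causal policies. For exponentially decaying values, positive weights on both metrics, and generators with real eigenvalues, we then prove that the worst-case number of thresholds per class is exactly $3R-2$. At $R=1$ we recover the theorem of [1], with a correction to one of its constants.

### A. Related Work

Threshold waiting for age minimization is analyzed in [4], and for monotone nonlinear penalties in [5]. Non-monotone penalties lead to index rules [6]. Markov delays are allowed in [4] and [7], but there the chain moves once per packet, so waiting does not change the law of the next delay.

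Sources that evolve during the wait appear in [8] and [9]. In [8], a binary Markov source is sampled through i.i.d. delays, and the optimal policy is computed by bisection combined with relative value iteration. We use the same two-level scheme. For continuous-time Markov sources, [10] obtains one threshold for each pair of source state and estimate, and [11] optimizes state-dependent sampling rates. Recent work on optimal preemption [12] enlarges the action set for a single class. To our knowledge, none of these works treats a modulated class that sets both delay and value, or determines how many thresholds it requires.

Our tools are classical: Dinkelbach's parameter [13], stopping at Poisson times as in Dupuis and Wang [14], span contraction [15], and zero counting by Rolle's theorem [16]. The main contributions are the threshold bound and the systems that attain it.

### B. Notation

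We write $[x]^+=\max(x,0)$, $\Phi_Z(s)=\mathbb E[e^{sZ}]$ and $\partial=d/da$. The all-ones column vector is $\mathbf 1$. Throughout, $X$ is an exponential $(\lambda)$ variable independent of everything else.

## II. System Model

The scene $J(t)$ is an irreducible Markov chain on $\{1,\dots,R\}$. It has generator $Q$, transition matrices $P(a)=e^{Qa}$, and stationary row vector $\pi$. Samples arrive as an independent Poisson process of rate $\lambda\in(0,\infty)$.

The finitely many classes are partitioned into nonempty sets $\mathcal I_1,\dots,\mathcal I_R$, and $r(i)$ denotes the scene of class $i$. A sample that arrives in scene $r$ has class $i\in\mathcal I_r$ with probability $p_i>0$. Its processing time is then distributed as $\hat Y_i\ge0$, where $\mathbb E[\hat Y_i^2]<\infty$. Given the scene, these draws are independent of all else. We write $Y^{(r)}$ for the processing time of a scene $r$ sample. The model of [1] is $R=1$. With one class per scene, the class itself is a Markov chain.

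Update $k$ is admitted at time $S_k$, with $S_0=0$. It has class $i_k$ and is delivered at $D_k=S_k+Y_k$. Delivery reveals $i_k$, and hence $J(S_k)$. Blocked samples are discarded and reveal only their arrival times. For $D_k\le t<D_{k+1}$, the age and value at the monitor are
$$\Delta(t)=t-S_k,\qquad V(t)=\nu_{i_k}(t-S_k).$$
Each $\nu_i(\cdot)$ is continuous, bounded and nonnegative. We say that values are *exponential* if
$$\nu_i(a)=\nu_ie^{-\alpha_ia},\qquad \nu_i,\alpha_i\ge0. \tag{1}$$

Arrivals at a busy server are blocked. A *causal policy* is a $\{0,1\}$-valued process that says whether an arrival at an idle server would be admitted. It is predictable with respect to the arrival times, the deliveries and their classes, and an independent random seed. We require $\mathbb E[D_k^2]<\infty$ for all $k$, since otherwise the expected accumulated age is infinite.

## III. Problem Formulation and Objective

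Epoch $k$ is the interval $[D_{k-1},D_k)$. Let $T_k$ be its length, and let $A_k$ and $V_k$ be the integrals of $\Delta(t)$ and $V(t)$ over it. As in [1],
$$\overline{\mathrm{AoI}}=\limsup_{N\to\infty}\frac{\sum_{k=1}^N\mathbb E[A_k]}{\sum_{k=1}^N\mathbb E[T_k]},\qquad \overline{\mathrm{VoI}}=\limsup_{N\to\infty}\frac{\sum_{k=1}^N\mathbb E[V_k]}{\sum_{k=1}^N\mathbb E[T_k]}.$$
For $\beta\in[0,1]$ and $\bar\beta=1-\beta$, the problem is
$$\min_{\text{causal policies}}\ \bar\beta\,\overline{\mathrm{AoI}}-\beta\,\overline{\mathrm{VoI}}. \tag{2}$$
When $\beta=1$, we assume that every $\nu_i(a)$ tends to zero and that some $\nu_i(\cdot)$ is everywhere positive. This excludes cases in which it is best never to update again. Set $\Theta=\mathbb R$ if $\beta<1$, and $\Theta=(-\infty,0)$ if $\beta=1$.

A policy is *stationary* if its decision in epoch $k$ is a fixed function of $(i_{k-1},Y_{k-1},\Delta(t))$. It *has at most $m$ thresholds* if, for each value of $(i_{k-1},Y_{k-1})$, the decision changes at most $m$ times as the age grows. A system *needs $m$ thresholds* if no stationary policy with fewer than $m$ thresholds solves (2).

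A *wait-then-admit* policy chooses a blocking period at each delivery and admits the first arrival after that period. The policies optimized in [1] are the stationary policies of this type. They have at most one threshold.

## IV. Main Result

Section IV-A describes the policy and states Theorem 1, and Section IV-B interprets it. Examples follow in Section V, and the derivation is in Section VI.

### A. Solution Summary

Fix a Dinkelbach parameter $\theta\in\Theta$ and a vector $u\in\mathbb R^R$, where $u_s$ is a terminal cost for sampling scene $s$. Define
$$C_i(t)=\int_0^t\big(\bar\beta a-\beta\nu_i(a)-\theta\big)\,da. \tag{3a}$$
The cost of admitting a sample when the monitor holds a class $i$ update of age $a$ is
$$G_i(a)=\sum_sP_{r(i)s}(a)\Big(\mathbb E\big[C_i(a+Y^{(s)})\big]+u_s\Big). \tag{3b}$$
The class $i$ *switching function* $d_i$ is the solution on $[0,\infty)$ of
$$d_i'=\lambda[d_i]^+-G_i',\qquad d_i(a)=\tfrac1\lambda\mathbb E[G_i'(a+X)]\ \text{ for all large }a. \tag{3c}$$
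With $U_i=G_i+d_i$, define a map on $\mathbb R^R$ by
$$(\mathcal T_\theta u)_r=\sum_{i\in\mathcal I_r}p_i\,\mathbb E\big[U_i(\hat Y_i)-C_i(\hat Y_i)\big]. \tag{3d}$$
We will show that the equation
$$\mathcal T_\theta u=u+p(\theta)\mathbf 1 \tag{3e}$$
determines the number $p(\theta)$, and determines $u$ up to an additive constant. For this $u$, the rule in epoch $k$ is
$$\text{admit an arrival at an idle server iff }\ d_{i_{k-1}}(\Delta(t))>0. \tag{3f}$$
The decision at ages where $d_i=0$ is immaterial. Finally, let $n\le R$ be the degree of the minimal polynomial of $Q$.

**Theorem 1.**

*(a) The function $p$ has a unique root $\theta^*\in\Theta$. The minimum in (2) equals $\theta^*$, and rule (3f) with $\theta=\theta^*$ attains it.*

*(b) If values are exponential, this policy has finitely many thresholds. If in addition $Q$ has real eigenvalues, it has at most $3n-2\le 3R-2$ thresholds.*

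*(c) For every $R\ge1$, $\lambda>0$ and $\beta\in(0,1)$, there is a system that needs $3R-2$ thresholds. It has a birth–death scene on $R$ states and $R+1$ classes with exponential values.*

*(d) For every $m\ge1$, $\lambda>0$ and $\beta\in(0,1)$, there is a system that needs $m$ thresholds. Its scene is a directed cycle on three states, and it has four classes with exponential values.*

Iterating $\mathcal T_\theta$ solves (3e) at a geometric rate, and bisection finds $\theta^*$.

### B. Discussion

Let $R=1$, write $Y=Y^{(1)}$, and suppose the values are nonincreasing. Then
$$G_i'(a)=\bar\beta(a+\mathbb E[Y])-\beta\,\mathbb E[\nu_i(a+Y)]-\theta^*$$
is nondecreasing. Put $\bar y_i=\inf\{a\ge0:\mathbb E[G_i'(a+X)]\ge0\}$. The solution of (3c) is $\mathbb E[G_i'(a+X)]/\lambda\ge0$ for $a\ge\bar y_i$, and $\int_a^{\bar y_i}G_i'<0$ for $a<\bar y_i$. So the single threshold $\bar y_i$ is optimal among all causal policies. This is the Poisson, multi-class counterpart of the rule in [5].

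For exponential values, a positive threshold solves
$$\bar\beta\bar y_i-\beta\phi_ie^{-\alpha_i\bar y_i}=\theta^*-\bar\beta\,\mathbb E[X+Y],\qquad \phi_i=\frac{\nu_i\lambda}{\lambda+\alpha_i}\Phi_Y(-\alpha_i).$$
This is Theorem 1 of [1], except that equation (19a) there has $\Phi_{\hat Y_i}$ in place of $\Phi_Y$. The factor comes from the processing time of the *next* sample, as equation (35) of [1] shows, so $\Phi_Y$ is the correct one. For class 1 in the solid curves of [1, Fig. 3], it equals $31/44$ and not $1/2$.

When $R>1$, each transient mode $e^{-\gamma a}$ of the scene adds up to three terms to $G_i$:

- $e^{-\gamma a}$, from the prospects of the next update;
- $ae^{-\gamma a}$, from the age accumulated during its processing;
- $e^{-(\alpha_i+\gamma)a}$, from the value collected during its processing.

Parts (b) and (c) say that each term can add one threshold and no more. We do not claim tightness at $\beta=0$ or $\beta=1$. At $\beta=0$, the proof of (b) gives the smaller bound $2n-1$.

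## V. Examples: Persistent and Cyclic Scenes

### A. Persistent Classes

Take one class per scene, and let the class be redrawn from $\pi$ at rate $\gamma$. Thus $Q=\gamma(\mathbf 1\pi-I)$. In this model there is a sharp condition that guarantees a single threshold.

**Corollary 1.** *Consider this model with exponential values and any number of classes.*

*(i) Three thresholds suffice.*

*(ii) If all classes have the same processing time distribution and $\alpha_i\le\gamma$ for all $i$, one threshold suffices.*

*(iii) For any $\alpha>\gamma>0$ and $\beta\in(0,1)$, there are an arrival rate and a two-class system, with a common processing time distribution and common decay rate $\alpha$, that needs three thresholds.*

With a common processing time distribution, the structure found in [1] therefore survives if the class is redrawn at least as fast as value decays. It can fail as soon as the class is redrawn more slowly. The proof is in Section VI-F.

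### B. A Cyclic Scene

Wait-then-admit policies can lose an unbounded factor, even for age alone. Let $\beta=0$ and $\lambda=1$, fix an integer $K\ge1$, and put $h=K^3$. The scene moves around the directed cycle $0,1,\dots,2h-1$ at rate $h$. Processing takes time $0$ in scenes below $h$, and time $K$ in the other scenes, which we call slow.

Consider any wait-then-admit policy. After its blocking period, the first arrival follows exactly $j$ scene changes with probability
$$\frac1{h+1}\Big(\frac h{h+1}\Big)^j\ge\frac{e^{-2}}{h+1},\qquad 0\le j<2h.$$
Exactly $h$ of these values of $j$ lead to a slow scene, so $\mathbb P(Y_k=K)\ge1/16$. Hence
$$\mathbb E[A_k]\ge\tfrac12\mathbb E[T_k^2]\ge\tfrac12\sqrt{\mathbb E[Y_k^2]}\;\mathbb E[T_k]\ge\tfrac K8\,\mathbb E[T_k],$$
and $\overline{\mathrm{AoI}}\ge K/8$.

Now consider the following policy. After a scene $r$ update, admit at age $a$ iff $(r/h+a)\bmod2$ lies in $[1/4,3/4]$. The idle time $W_k$ satisfies $\mathbb P(W_k>2j)\le e^{-j/2}$.

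Given the admission age $\sigma$, the number of scene changes since the previous sample is Poisson with mean $h\sigma$. A slow sample requires a deviation of at least $h/4$ from this mean. By Chebyshev's inequality, this has probability at most $16\sigma/h$. Since $\mathbb E[\sigma]\le K+O(1)$, we get $\mathbb E[Y_k^2]=O(1)$ for $k\ge1$, uniformly in $K$.

Finally, $A_k\le(Y_{k-1}+W_k+Y_k)^2/2$ and $\mathbb E[T_k]\ge1$, so $\overline{\mathrm{AoI}}=O(1)$. Every wait-then-admit policy is thus worse than optimal by a factor $\Omega(R^{1/3})$.

## VI. Derivation of Theorem 1

### A. A Single Epoch

Call $g\in C^1[0,\infty)$ *regular* if $g'(a)=O(1+a)$ and $g'(a)>0$ for all large $a$. For such $g$ and large $a$, the function $\mathbb E[g'(a+X)]/\lambda$ is positive and solves $d'=\lambda[d]^+-g'$. The right side is Lipschitz in $d$, so this solution extends uniquely to $[0,\infty)$. Call it $d[g]$, and put $U[g]=g+d[g]$. Then
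$$U[g]'=\lambda\big[d[g]\big]^+\ge0. \tag{4}$$

Each $G_i$ is regular. To see this, write $G_i=C_i+\sum_sP_{r(i)s}\zeta_s$, where
$$\zeta_s(a)=\mathbb E[C_i(a+Y^{(s)})-C_i(a)]+u_s.$$
Here $\zeta_s(a)=O(1+a)$, the derivative $\zeta_s'$ is bounded and continuous, and $P'(a)\to0$ exponentially. Thus $G_i'(a)=\bar\beta a+O(1)$. If $\beta=1$, then $\zeta_s'\to0$ and $G_i'\to-\theta>0$.

**Lemma 1.** *Let $g$ be regular and $d=d[g]$. Suppose the server becomes idle at age $y$. Let $\xi_a\in\{0,1\}$ be its decision at age $a$, and let $\sigma$ be the age at admission, with $\mathbb E[\sigma^2]<\infty$. Then*
$$\mathbb E[g(\sigma)]=U[g](y)+\lambda\,\mathbb E\int_y^\sigma\big([d(a)]^+-\xi_ad(a)\big)\,da. \tag{5}$$

*Proof.* By (4), $U[g](\sigma)=U[g](y)+\lambda\int_y^\sigma[d]^+$. Also, $d(\sigma)$ is the sum over arrival ages of the predictable process $\xi_ad(a)1\{y<a\le\sigma\}$. The expectation of such a sum is $\lambda$ times the expected integral of the process, by the Poisson compensation formula [17]. So $\mathbb E[d(\sigma)]=\lambda\mathbb E\int_y^\sigma\xi_ad(a)\,da$. All terms are integrable because $d(a)=O(1+a)$. Subtracting gives (5). ∎

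The integrand in (5) is nonnegative, and it vanishes for $\xi_a=1\{d(a)>0\}$. This rule admits at all large ages, so it has $\mathbb E[\sigma^2]<\infty$. Therefore
$$U[g](y)=\min_\sigma\mathbb E[g(\sigma)]. \tag{6}$$
In particular, $U[g]$ is monotone in $g$ and commutes with adding constants.

### B. Optimality: Part (a)

Let $\delta=e^{-\lambda}\min_{r,s}\inf_{a\ge1}P_{rs}(a)$, which is positive by irreducibility. Under any policy, the admission age is at least $1$ with probability at least $e^{-\lambda}$. So each scene is sampled next with probability at least $\delta$.

For $v\in\mathbb R^R$, let $M_v$ be the transition matrix of the sampled scenes under the rule that attains (6) with terminal costs $v$. Using each of the rules for $u$ and $v$ in the other's problem gives, componentwise,
$$M_u(u-v)\le\mathcal T_\theta u-\mathcal T_\theta v\le M_v(u-v).$$
Both matrices are stochastic with entries at least $\delta$. Hence $\mathcal T_\theta$ contracts the seminorm $\max_ru_r-\min_ru_r$ by the factor $1-R\delta$. Banach's theorem on $\mathbb R^R/\mathbb R\mathbf 1$ gives the existence and uniqueness claimed for (3e).

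Fix this $u$ and any causal policy, and let $\sigma_k=S_k-S_{k-1}$. With $i=i_{k-1}$,
$$\bar\beta A_k-\beta V_k-\theta T_k=C_i(\sigma_k+Y_k)-C_i(Y_{k-1}).$$
Given $J(S_{k-1})$, the later scene path is independent of the observations that determine $\sigma_k$. Given those observations, $J(S_k)$ therefore has law $P_{r(i)\,\cdot}(\sigma_k)$, and
$$\mathbb E\big[C_i(\sigma_k+Y_k)+u_{J(S_k)}\big]=\mathbb E[G_i(\sigma_k)].$$
Apply Lemma 1 conditionally on the observations at $D_{k-1}$. Let $\mathcal L_k\ge0$ be the expectation of the last term of (5) in epoch $k$. By (3d) and (3e),
$$\mathbb E[U_i(Y_{k-1})-C_i(Y_{k-1})]=\mathbb E[u_{J(S_{k-1})}]+p(\theta).$$
Summing over epochs yields
$$\sum_{k=1}^N\mathbb E[\bar\beta A_k-\beta V_k-\theta T_k]=Np(\theta)+\mathbb E[u_{J(S_0)}-u_{J(S_N)}]+\sum_{k=1}^N\mathcal L_k. \tag{7}$$

Under rule (3f) for $\theta$, every $\mathcal L_k$ vanishes, and the sampled scenes form a Markov chain with a positive transition matrix. So $\mathbb E[A_k]$, $\mathbb E[V_k]$ and $\mathbb E[T_k]$ converge to limits $\mathsf A_\theta$, $\mathsf V_\theta$ and $\mathsf T_\theta\ge1/\lambda$. Applying (7) to the rule for each $\theta'\in\Theta$ shows that
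$$p(\theta)=\min_{\theta'\in\Theta}\big(\bar\beta\mathsf A_{\theta'}-\beta\mathsf V_{\theta'}-\theta\,\mathsf T_{\theta'}\big).$$
Thus $p$ is finite and concave, hence continuous, and it decreases at rate at least $1/\lambda$. For $\beta<1$ it therefore has a unique root. For $\beta=1$ we have $\mathsf V_{\theta'}>0$, so $p$ is negative near $0$ and again has a unique root in $\Theta$.

Now take $\theta=\theta^*$ in (7) and divide by $\sum_k\mathbb E[T_k]\ge N/\lambda$. Passing to a subsequence that attains the limit superior in $\overline{\mathrm{VoI}}$ gives
$$\bar\beta\,\overline{\mathrm{AoI}}-\beta\,\overline{\mathrm{VoI}}\ \ge\ \theta^*+\liminf_{N\to\infty}\frac{\sum_{k\le N}\mathcal L_k}{\sum_{k\le N}\mathbb E[T_k]}\ \ge\ \theta^*. \tag{8}$$
Under rule (3f), both averages are limits and equality holds. This proves (a).

### C. Counting Thresholds: Part (b)

**Lemma 2.** *For regular $g$, the number of zeros of $d[g]$ in $[0,\infty)$ is at most the number of zeros of $g'$ in $(0,\infty)$.*

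*Proof.* We may assume that $g'$ has finitely many zeros. Then $d=d[g]$ vanishes on no interval. Let $(s,t)$, with $t\le\infty$, be a maximal interval on which $d\ne0$, with $d(s)=0$.

If $d<0$ there, then $t<\infty$ and $d'=-g'$, so $\int_s^tg'=0$. If $d>0$ there, then $(e^{-\lambda a}d)'=-e^{-\lambda a}g'$, so $\int_s^te^{-\lambda a}g'(a)\,da=0$. In both cases $g'$ has a zero in $(s,t)$. There is such an interval between any two zeros of $d$, and another after the last zero. ∎

For exponential values, write $\alpha=\alpha_i$. Then (3b) becomes
$$G_i(a)=\frac{\bar\beta a^2}2+\sum_sP_{r(i)s}(a)\big(b_sa+c_s+\ell_se^{-\alpha a}\big), \tag{9}$$
where the $c_s$ are constants and
$$b_s=\bar\beta\,\mathbb E[Y^{(s)}]-\theta^*,\qquad \ell_s=\beta\nu_i\Phi_{Y^{(s)}}(-\alpha)/\alpha\ge0.$$
If $\alpha=0$, we instead take $\ell_s=0$ and subtract $\beta\nu_i$ from $b_s$. The function $G_i'$ is analytic on $\mathbb R$ and eventually positive, so it has finitely many zeros in $[0,\infty)$. Lemma 2 gives the first claim of (b).

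Suppose now that $Q$ has real eigenvalues, and write its minimal polynomial as $x\chi(x)$. By irreducibility, $\chi$ is a product of $n-1$ factors $x+\gamma$ with $\gamma>0$. Moreover, $\chi(\partial)$ annihilates $\tilde P(a)=P(a)-\mathbf 1\pi$. Set
$$\kappa(x)=\chi(x)^2\,\chi(x+\alpha).$$
Then $\kappa(\partial)$ annihilates $\tilde P(a)$, $a\tilde P(a)$ and $e^{-\alpha a}\tilde P(a)$. Only the stationary part of (9) survives:
$$\kappa(\partial)G_i'(a)=\bar\beta\kappa(0)\,a+\bar\beta\kappa'(0)+\kappa(0)\,\pi b-\alpha\,\kappa(-\alpha)\,(\pi\ell)\,e^{-\alpha a}. \tag{10}$$
Here $\kappa(0)>0$ and $\kappa(-\alpha)=\chi(-\alpha)^2\chi(0)\ge0$. So either (10) is strictly increasing, or $\beta=1$ and (10) is the positive constant $-\kappa(0)\theta^*$. In both cases it has at most one zero.

Since $(\partial+\gamma)f=e^{-\gamma a}(e^{\gamma a}f)'$, Rolle's theorem shows that $f$ has at most one more real zero than $(\partial+\gamma)f$. The polynomial $\kappa$ has $3(n-1)$ real linear factors. Hence $G_i'$ has at most $3n-2$ zeros, and by Lemma 2 so does $d_i$. This proves (b). If $\beta=0$, then $\ell=0$, and the choice $\kappa=\chi^2$ gives the bound $2n-1$.

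### D. Systems with a Prescribed Admission Cost

We first show that sign changes of a switching function cannot be ignored.

**Lemma 3.** *If $d_1$ changes sign at least $m$ times on $(0,\infty)$ at $\theta=\theta^*$, and $\mathbb P(\hat Y_1=0)>0$, then the system needs $m$ thresholds.*

*Proof.* Take a stationary policy with fewer than $m$ thresholds. When $(i_{k-1},Y_{k-1})=(1,0)$, it disagrees with (3f) on some interval of ages where $d_1\neq0$. Each epoch $k\ge2$ starts this way with probability at least $\delta p_1\mathbb P(\hat Y_1=0)$. The server is then still idle at age $a$ with probability at least $e^{-\lambda a}$. Hence $\inf_{k\ge2}\mathcal L_k>0$.

By stationarity, $\mathbb E[T_k]$ is a convex combination of $R$ fixed finite numbers, so it is bounded. By (8), the policy is not optimal. ∎

For the constructions, let $\beta\in(0,1)$. Dividing the objective by $\bar\beta$ and rescaling the values, we may compute as if $\beta=\bar\beta=1$. Give all classes the same decay rate $\alpha>0$, and give all classes within a scene the same processing time distribution. Put
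$$b_s=\mathbb E[Y^{(s)}]-\theta,\qquad c_s=u_s+\tfrac12\mathbb E[(Y^{(s)})^2]-\theta\,\mathbb E[Y^{(s)}],\qquad L_s=\Phi_{Y^{(s)}}(-\alpha). \tag{11}$$
A class in scene $r$ with initial value $\nu$ then has $G_i=g_{r,\nu}-\nu/\alpha$, where
$$g_{r,\nu}(a)=\frac{a^2}2+\sum_sP_{rs}(a)\Big(b_sa+c_s+\frac{\nu L_s}\alpha e^{-\alpha a}\Big). \tag{12}$$
Define
$$\Psi_r(\nu)=\mathbb E\big[U[g_{r,\nu}](Y^{(r)})\big]-g_{r,\nu}(0).$$
Since $P(0)=I$, we have $G_i(0)=\mathbb E[C_i(\hat Y_i)]+u_{r(i)}$. So the equation $\mathcal T_\theta u=u$ reads
$$\sum_{i\in\mathcal I_r}p_i\Psi_r(\nu_i)=0,\qquad r=1,\dots,R. \tag{13}$$
By the uniqueness proved in Section VI-B, any $(\theta,u)$ satisfying (13) is the optimal pair.

With $\theta$, $u$ and the processing time distributions fixed,
$$\Psi_r\text{ is continuous, and }\Psi_r(\nu)\to-\infty\text{ as }\nu\to\infty. \tag{14}$$
Continuity follows from (6), because $g_{r,\nu}$ is Lipschitz in $\nu$ uniformly in $a$. For the limit, choose $t$ with $e^{-\alpha t}\le L_r/2$, and use in (6) the rule that admits only after age $t$. Since $g_{r,\nu}(0)=c_r+\nu L_r/\alpha$, this gives $\Psi_r(\nu)\le\text{const}-\nu L_r/(2\alpha)$.

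Call $t>0$ a *low point* of a function $f$ if $f(a)>f(t)$ for all $a>t$. Call it a *high point* if $f(a)<f(t)$ for some $a>t$. Say that $f$ *alternates $m$ times* if there are points $t_0<\dots<t_m$ that are alternately low and high, starting with either type.

Let $g$ be regular. By (6), $d[g]>0$ at each low point. At a high point $t$ with witness $a$, we have $d[g](t)\le\mathbb E[g(a+X)]-g(t)$, which is negative for large $\lambda$. Hence
$$g\text{ alternates }m\text{ times}\ \Longrightarrow\ d[g]\text{ has at least }m\text{ sign changes for all large }\lambda. \tag{15}$$

**Lemma 4.** *Let $Q$ be irreducible and $\alpha>0$. Suppose that*
$$f(a)=\sum_sP_{1s}(a)\big(b_sa+c_s+\ell_se^{-\alpha a}\big) \tag{16}$$
*alternates $m$ times, for some real $b_s,c_s$ and some $\ell_s\ge0$. Then for every $\lambda>0$ and $\beta\in(0,1)$ there is a system that needs $m$ thresholds. It has $R+1$ classes with exponential values, and its generator is a positive multiple of $Q$.*

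*Proof.* *Step 1: the target function.* Put
$$g(a)=a^2/2+(t_0/\alpha)e^{-\alpha a}+f(a)/\eta.$$
The sum of the first two terms increases on $[t_0,\infty)$, so the chosen low points remain low. For small $\eta>0$, the chosen high points remain high. By (15), $d[g]$ has at least $m$ sign changes at some arrival rate $\lambda_0$.

Replacing $(g(a),Q,\alpha,\lambda_0)$ by $(\rho^{-2}g(\rho a),\rho Q,\rho\alpha,\rho\lambda_0)$ replaces $d[g](a)$ by $\rho^{-2}d[g](\rho a)$. So we may assume $\lambda_0=\lambda$. After renaming coefficients, $g$ is $a^2/2$ plus a function of the form (16) with every $\ell_s>0$.

*Step 2: the processing times.* Choose $\nu_1$ so large that $L_s:=\alpha\ell_s/\nu_1<1$ for all $s$. Choose $y$ with $e^{-\alpha y}<\min_sL_s$, and then $\theta$ with $\theta+b_s>y$ for all $s$. For $y'>y$, let $Y^{(s)}$ equal $y$ with probability $q_s$, equal $y'$ with probability $q_s'$, and equal $0$ otherwise, where
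$$q_s(1-e^{-\alpha y})+q_s'(1-e^{-\alpha y'})=1-L_s,\qquad q_sy+q_s'y'=\theta+b_s.$$
As $y'\to\infty$, we have $q_s\to(1-L_s)/(1-e^{-\alpha y})\in(0,1)$, and $q_s'y'$ tends to a positive limit. For large $y'$ these are therefore probability distributions with an atom at zero, and their second moments tend to infinity.

Define $u$ by the middle equation of (11). Then all of (11) holds, the functions $g_{r,\nu}$ do not depend on $y'$, and $g_{1,\nu_1}=g$.

*Step 3: the other values.* Give each scene one auxiliary class. Add class 1, with value $\nu_1$, to scene 1 with probability $1/2$. For fixed $\nu$, we have $g_{r,\nu}(a)\ge a^2/4-\text{const}$, and by (6) the same bound holds for $U[g_{r,\nu}]$. So we can fix $y'$ large enough that $\Psi_1(\nu_1)$ and all the $\Psi_r(0)$ are positive.

By (14), the auxiliary value in scene 1 can be chosen with $\Psi_1(\nu)=-\Psi_1(\nu_1)$. Likewise, the auxiliary value in each scene $r\ge2$ can be chosen with $\Psi_r(\nu)=0$. These choices do not interact, so (13) holds. Thus $d_1=d[g]$ at the optimum, and Lemma 3 applies. ∎

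### E. Attaining the Bound: Parts (c) and (d)

We use the following classical fact [16, Part V]. A nonzero solution of a homogeneous linear differential equation of order $N$, with constant coefficients and real characteristic roots, has at most $N-1$ real zeros counted with multiplicity.

For (c), take $R-1$ independent on/off units, each of which flips at rate $1/2$. Let the scene be one plus the number of units that are on. This is a birth–death chain. With $z=e^{-a}$,
$$P_{1s}(a)=\binom{R-1}{s-1}\Big(\frac{1-z}2\Big)^{s-1}\Big(\frac{1+z}2\Big)^{R-s}. \tag{17}$$
These functions form a basis of the polynomials in $z$ of degree below $R$.

Set $\alpha=R$ and $m=3R-2$. As $(b,c,\ell)$ ranges over $\mathbb R^{3R}$, formula (16) gives a linear bijection onto the solution space $\mathcal V$ of $\Lambda(\partial)f=0$, where
$$\Lambda(x)=\prod_{k=0}^{R-1}(x+k)^2(x+R+k).$$
We need an element of $\mathcal V$ that alternates $m$ times and has $\ell\ge0$. We find a function with $\ell>0$ and a zero of maximal order, and then split that zero.

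*Positivity.* Let $F\in\mathcal V$ satisfy $F^{(j)}(0)=0$ for $j\le m$ and $F^{(m+1)}(0)=1$. Its Laplace transform is $1/\Lambda$. For $0\le j<R$, the coefficient of $e^{-(R+j)a}$ in $F$ is therefore
$$\frac1{\Lambda'(-R-j)}=\frac{(-1)^j}{j!\,(R-1-j)!}\Big(\frac{j!}{(R+j)!}\Big)^2.$$
Let $B$ be the product of two independent $\mathrm{Beta}(1,R)$ variables, so that $\mathbb E[B^j]=\big(j!\,R!/(R+j)!\big)^2$. These terms of $F$ then sum to a positive multiple of $e^{-Ra}\,\mathbb E[(1-Bz)^{R-1}]$. Now
$$1-Bz=(1+B)\frac{1-z}2+(1-B)\frac{1+z}2.$$
Expanding the power and comparing with (17), the coordinates of $F$ satisfy
$$\ell_s=\frac{\mathbb E\big[(1+B)^{s-1}(1-B)^{R-s}\big]}{(R-1)!\,(R!)^2}>0.$$
Hence $\ell>0$ throughout a neighborhood of $F$ in $\mathcal V$.

*Alternation.* Let $H$ be the polynomial with $H(0)=0$ and
$$H'(t)=\frac1{m!}\Big(t-\frac12\Big)^{m-2\lfloor m/2\rfloor}\prod_{j=1}^{\lfloor m/2\rfloor}\big((t-j)^2-\eta^2\big).$$
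At $\eta=0$, $H$ is strictly increasing on $[0,\infty)$ if $m$ is even, and on $[1/2,\infty)$ if $m$ is odd. Fix a small $\eta>0$. Then $H$ has $m$ simple positive critical points. By continuity, its local minima on $[0,\infty)$ strictly increase from left to right, where the endpoint $0$ counts as a minimum if $m$ is even.

Define $f_\epsilon\in\mathcal V$ by
$$f_\epsilon^{(j)}(0)=\epsilon^{m+1-j}H^{(j)}(0),\qquad 0\le j\le m+1.$$
As $\epsilon\to0$, we have $f_\epsilon\to F$, so $\ell>0$ for small $\epsilon$. The derivatives $f_\epsilon^{(m+2)}$ stay bounded on $[0,1]$. By Taylor's theorem, $\epsilon^{-m-1}f_\epsilon(\epsilon t)$ and its derivative converge to $H$ and $H'$, uniformly on bounded intervals.

So for small $\epsilon$, $f_\epsilon'$ changes sign near $\epsilon$ times each critical point of $H$. It has no other zeros, because it solves the equation of order $m+1$ with characteristic polynomial $\Lambda(x)/x$. Thus $f_\epsilon$ has $m+1$ intervals of monotonicity on $[0,\infty)$. It increases on the last one, and its local minima strictly increase.

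Each decreasing interval contains a high point. Each increasing interval contains a low point just after its left end. Hence $f_\epsilon$ alternates $m$ times, and Lemma 4 proves (c).

For (d), take the directed three-cycle with unit rates. The function
$$f(a)=P_{11}(a)=\frac13+\frac23e^{-3a/2}\cos\frac{\sqrt3\,a}2$$
has the form (16) with $b=\ell=0$ and any $\alpha>0$. It has infinitely many local minima, and their values strictly increase. Points just before them are high, and points just after them are low. So $f$ alternates $m$ times for every $m$, and Lemma 4 proves (d). Theorem 1 follows. ∎

### F. Proof of Corollary 1

A single class is covered by Theorem 1(b), so assume there are at least two. Then $\chi(x)=x+\gamma$, and by Section VI-C each $d_i$ has at most four zeros in $[0,\infty)$.

Under the hypotheses of (ii), the coefficients $b_s$ and $\ell_s$ in (9) do not depend on $s$, so (10) holds with $\kappa=\chi$. Since $\chi(-\alpha_i)=\gamma-\alpha_i\ge0$, the same argument gives at most two zeros.

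With one class per scene, (3e) at $\theta^*$ says that $\mathbb E[U_i(\hat Y_i)]=G_i(0)$. By (4), $U_i$ is nondecreasing, so $d_i(0)\le0$. If $d_i(0)<0$, the number of sign changes is odd, because $d_i$ is eventually positive. If $d_i(0)=0$, one of the zeros is at the origin. In either case the bounds four and two drop to three and one. This proves (i) and (ii).

For (iii), use the normalization of Section VI-D with $\pi=(1/2,1/2)$. Choose $x_0,x_1,x_2$ so that
$$\psi(t)=t+x_0+x_1e^{-\gamma t}-x_2e^{-\alpha t}$$
vanishes at $0$, $1$ and $1+\eta$. By the fact quoted in Section VI-E, this interpolation is uniquely solvable, these zeros are simple, and there are no others. So $\psi<0$ on $(-\infty,0)$.

Since $\psi''$ has a zero and $\psi$ is not linear, $x_1$ and $x_2$ are nonzero and have the same sign. Letting $t\to-\infty$ shows that both are positive. As $\eta\to0$, $\psi$ tends to the interpolant with a simple zero at $0$ and a double zero at $1$, which is positive on $(0,1)$. So we can fix $\eta$ with $\int_0^{1+\eta}\psi>0$.

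For $\tau>0$, put $w=x_1e^{\gamma\tau}/\gamma$ and $\ell=x_2e^{\alpha\tau}/\alpha$, and define
$$g(a)=a^2/2+(x_0-\tau)a+w(1-e^{-\gamma a})+\ell e^{-\alpha a}.$$
Then $g'(a)=\psi(a-\tau)$. Because $\alpha>\gamma$, we can take $\tau$ so large that $\ell\ge2w$. The function $g$ alternates three times, and $g(\tau)<g(0)$. By (15) and (6), we can fix $\lambda$ so large that $d[g]$ has at least three sign changes and $U[g](0)<g(0)$.

Since $U[g]$ is continuous and tends to infinity, there is a variable $Y$, uniform on $\{0,y\}$ for some $y>0$, with $\mathbb E[U[g](Y)]=g(0)$. Use it as the common processing time. Choose $\theta$, $u$ and $\nu_1$ so that, in (11) and (12),
$$b_1=b_2=x_0-\tau,\qquad (c_1,c_2)=(0,2w),\qquad \nu_1L_1/\alpha=\ell.$$
Then $g_{1,\nu_1}=g$ and $\Psi_1(\nu_1)=0$. Moreover,
$$\big[g_{2,0}(a)-g_{2,0}(0)\big]-\big[g(a)-g(0)\big]=\ell(1-e^{-\alpha a})-2w(1-e^{-\gamma a})\ge0.$$
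By (6), $\Psi_2(0)\ge0$, so by (14) some $\nu_2\ge0$ has $\Psi_2(\nu_2)=0$. Thus (13) holds and $d_1=d[g]$. Lemma 3 proves (iii). ∎
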